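# Optimal Plug-in Estimators for Atomic and Smooth Functionals at Low Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density or regression function in a convex subset of a Hölder ball of smoothness $p$ on $[0,1]$, with $p\ge1/2$ in regression. Let $\Lambda$ be a functional with a Taylor expansion whose remainder involves $m<p$ derivatives. Goldstein and Messer (1992) found optimal plug-in estimators of $\Lambda(f)$ when $p$ is large compared with $m$. We treat the whole range of $p$.

For functionals of index $r<p$, a plug-in estimator attains the rate $n^{-(p-r)/(2p+1)}$ up to a logarithmic factor. Under the Goldstein–Messer remainder condition on the full ball, this factor can be removed for all such functionals if and only if $p\ge2m-r$.

For smooth functionals we find the worst-case minimax exponent on the ball, for expansions of every length. Under the Goldstein–Messer conditions, the rate $n^{-1/2}$ holds throughout the class if and only if $p\ge2m+1/2$. If the expansion has terms of degree two or more, with a supremum-norm remainder and a bounded weight function for each term, the threshold is exactly $2m+1/3$. This differs from the threshold $2m+1/4$ known for integral functionals.

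## 1. Introduction

In density estimation and regression, the target is often one number $\Lambda(f)$ attached to the unknown function $f$. It may be a derivative at a point, a roughness measure such as $\int(f^{(m)})^2$, or a Besov norm.

Goldstein and Messer (1992), hereafter GM, classified differentiable functionals by their derivative. The functional is *atomic of index $r$* if the derivative involves $r$ derivatives of the perturbation and has a point mass at that order. It is *smooth* if the derivative is integration against a bounded weight. Suppose $f$ has $p$ bounded derivatives and the Taylor remainder involves $m$ derivatives. GM proved that, in nondegenerate cases, a kernel plug-in estimator attains the optimal rate

$$n^{-(p-r)/(2p+1)}\quad\text{for atomic functionals, if }p\ge\max\{m+2,\ r+1,\ 2m-r+1\},$$

$$n^{-1/2}\quad\text{for smooth functionals, if }p\ge\max\{2,\ 2m+1\}.$$

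We ask how much of this smoothness is needed, and what the optimal rate becomes without it. We allow real $p$, convex classes of functions, and expansions with a remainder of any integer degree $s\ge2$ measured in a supremum norm. GM's case is $s=2$ with a Sobolev-norm remainder. In regression we need $p\ge1/2$, but no smoothness of the design density.

For index $r$, only a logarithm is at stake. Theorem 4.1 gives the GM rate up to a logarithmic factor for all $p>\max\{m,r\}$, and without that factor when $s(p-m)>p-r$. In GM's class the factor is unavoidable in the worst case exactly when $p<2m-r$.

For smooth functionals the exponent itself changes. Suppose every term of the expansion has a bounded weight function, and put $a_k=\max\{p,k(p-m)\}$. Theorem 4.2 shows that the worst-case minimax exponent on the ball is

$$\min\left\{\ \min_{1\le k<s}\frac{ka_k}{k(2p+1)-1+a_k-p},\ \ \frac{a_s}{2p+1}\right\}.\tag{1.1}$$

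For $s\ge3$, this equals $1/2$ exactly when $p\ge2m+1/3$. At lower smoothness the minimum can come from a term of arbitrarily high degree $k$. The theorem also covers unbounded weight functions with more than two moments.

A heuristic calculation shows where $1/3$ comes from. Take $m=0$ and $p<1$ in the density model. Let $\phi_i$ be orthonormal mean-zero bumps of width $1/N$, and put

$$\Lambda(f)=N^p\sum_{i\le N^{1-p}}\langle f,\phi_i\rangle^2 .$$

This quadratic form is bounded in the supremum norm. Its weight function $2N^p\sum\langle f,\phi_i\rangle\phi_i$ is bounded on a Hölder ball. The functional has range of order $N^{-2p}$, and the quadratic part of its unbiased estimator has standard deviation of order $N^{(1+p)/2}/n$. The two balance at $n^{-4p/(5p+1)}$, which is slower than $n^{-1/2}$ when $p<1/3$. The difficulty is that the second derivative is concentrated on a small part of the interval.

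Sharp results below GM's range are known for particular functionals. Bickel and Ritov (1988) found the threshold $2m+1/4$ and the rate $n^{-4(p-m)/(4p+1)}$ for $\int(f^{(m)})^2$. Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Laurent (1997) developed the theory for integral functionals with smooth integrands. Chen and Gao (2025) treat integrals over submanifolds. Donoho and Liu (1991) determine the rate for linear functionals on convex classes.

General differentiable functionals on $L^2$ were studied by Ibragimov, Nemirovskii and Khas'minskii (1986) and Nemirovski (2000). Banach-space versions are due to Koltchinskii and Zhilova (2018), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). In that line of work the derivatives of the functional are measured in one norm. GM's classes involve one norm for the classification and another for the remainder. The interaction of the two produces (1.1), and to our knowledge this formula and the threshold $2m+1/3$ are new.

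Several of our tools come from these papers. We evaluate Taylor terms at independent estimates, as Koltchinskii and Li do. We keep only some combinations of frequencies, as in Robins, Li, Tchetgen and van der Vaart (2008). One lower bound follows the counterexamples of Ibragimov, Nemirovskii and Khas'minskii, with signs attached to a packing set. Another combines moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999), with the inequality of Bhattacharyya (1946).

Our estimators have the form $\Lambda(\hat f)$, but $\hat f$ is not a kernel smoother and generally depends on $\Lambda$ through its derivatives. Bickel and Ritov (2003) showed that one rate-optimal $\hat f$ cannot be efficient for all bounded linear functionals.

Section 2 fixes the models and Section 3 the classes of functionals. Results are stated in Section 4, illustrated in Section 5 and proved in Section 6. The Appendix collects the wavelet facts we use.

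## 2. Notation and model assumptions

For $t\ge0$, let $\|g\|_t$ be the sum of the supremum norms of $g,\dots,g^{(\lfloor t\rfloor)}$ on $[0,1]$. If $t$ is not an integer, add the Hölder constant of $g^{(\lfloor t\rfloor)}$ with exponent $t-\lfloor t\rfloor$. Let $\mathscr C^t$ consist of the $\lfloor t\rfloor$ times continuously differentiable functions with finite norm. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$, and $|y|_\nu$ for the $\ell^\nu$ norm of a vector.

Fix $p>0$ and $M>1$, and set

$$\mathscr W_p=\{f\in\mathscr C^p:\|f\|_p<M\}.$$

In the density model, $\mathscr W_p$ is further restricted to probability densities. Throughout, $\mathscr W$ is a nonempty **convex** subset of $\mathscr W_p$.

**ASSUMPTION 2.1.** In the regression model, $p\ge1/2$ and we observe $n$ independent copies of $(X,Y)$ with $E[Y\mid X]=f(X)$ and $f\in\mathscr W$. The variable $X\in[0,1]$ has a density bounded below by $\beta\in(0,1]$, and $\operatorname{Var}(Y\mid X)\le\zeta^2$ for some $\zeta>0$. The design and error laws are otherwise unknown, and suprema over $f$ include them.

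**ASSUMPTION 2.2.** In the density model we observe $n$ independent variables with density $f\in\mathscr W$.

All results hold in both models. The minimax risk is

$$R_n(\Lambda)=\inf_{\hat\Lambda}\sup_{f\in\mathscr W}E|\hat\Lambda-\Lambda(f)|.$$

We say that a *plug-in estimator achieves $\epsilon_n$* if there is an estimator $\hat f$ with values in $\mathscr W$ such that

$$\sup_{f\in\mathscr W}E|\Lambda(\hat f)-\Lambda(f)|\le C\epsilon_n.$$

This implies achievability in the sense of Stone (1980).

The letters $C,c$ denote positive constants depending only on the fixed parameters, and $n$ is assumed large. Put

$$q=p-m,\qquad \delta_n=(\log n/n)^{1/(2p+1)}.$$

## 3. Classification and differentiability of functionals

Let $s\ge2$ and $0\le m,r<p$ be integers, and fix $L>0$.

**DEFINITION 3.1.** A functional $\Lambda$ has *degree $s$ and order $m$* on $\mathscr W$ if, for each $f\in\mathscr W$, there are symmetric $k$-linear forms $T_{f,k}$ on $\mathscr C^p$, $1\le k<s$, such that

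$$\Big|\Lambda(f+h)-\Lambda(f)-\sum_{k=1}^{s-1}T_{f,k}(h,\dots,h)\Big|\le L\|h\|_m^s\qquad(f+h\in\mathscr W),\tag{3.1}$$

$$|T_{f,k}(h_1,\dots,h_k)|\le L\|h_1\|_m\cdots\|h_k\|_m\qquad(2\le k<s).\tag{3.2}$$

It is of *Sobolev type* if $s=2$ and the right side of (3.1) can be replaced by $L\|h\|_{(2,m,\lambda)}^2$. Here

$$\|h\|_{(2,m,\lambda)}^2=\sum_{l=0}^m\int(h^{(l)})^2\,d\lambda_l$$

for measures $\lambda_l$ of mass at most one that do not depend on $f$.

**DEFINITION 3.2.** Suppose in addition that, for all $f\in\mathscr W$ and $1\le k<s$,

$$|T_{f,k}(u_1,\dots,u_{k-1},v)|\le L\|u_1\|_p\cdots\|u_{k-1}\|_p\,\|v\|_*.\tag{3.3}$$

We say that $\Lambda$ has *index $r$* if $\|v\|_*=\|v\|_r$. We say that it is *$\nu$-smooth*, for $1\le\nu<2$, if $\|v\|_*=\|v\|_{L^\nu}$.

Thus $\nu$-smoothness requires weight functions in $L^{\nu/(\nu-1)}$, and $\nu=1$ gives bounded weights. For $s=2$, condition (3.3) concerns only the first derivative.

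Sobolev type is GM's remainder condition. GM impose it only for small $h$, but on a convex class this makes no difference. Indeed, adding the expansions at two nearby points shows that $t\mapsto\Lambda(f+th)$ has a derivative with Lipschitz constant $2L\|h\|^2_{(2,m,\lambda)}$.

GM's smooth functionals are therefore 1-smooth and of Sobolev type. Their atomic functionals have index $r$, provided the representing measures have uniformly bounded total variation, as their uniform bound also requires.

Integrating the first derivative along a segment gives

$$|\Lambda(g)-\Lambda(f)|\le L\|g-f\|_*\qquad(f,g\in\mathscr W).\tag{3.4}$$

**DEFINITION 3.3.** A functional of index $r$ is *nondegenerate* if there are $f_0\in\mathscr W$, $x_0\in[0,1]$ and a compactly supported $\chi\in C^\infty(\mathbb R)$ with $\chi^{(r)}(0)\ne0$ such that:

1. $T_{f_0,1}(h)=\sum_{l\le r}\int h^{(l)}d\mu_l$ for finite signed measures with $\mu_r(\{x_0\})\ne0$;
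2. $f_0+b^p\chi((\cdot-x_0)/b)\in\mathscr W$ for all small $b>0$;
3. in the density model, $\inf f_0>0$.

## 4. Statement of results

**THEOREM 4.1.** *Let $\Lambda$ have degree $s$, order $m$ and index $r$ on $\mathscr W$, where $p>\max\{m,r\}$.*

*(a) A plug-in estimator achieves $(\log n/n)^{(p-r)/(2p+1)}$, with $\hat f$ not depending on $\Lambda$.*

*(b) Suppose that $s(p-m)>p-r$, or that $\Lambda$ is of Sobolev type and $p\ge2m-r$. Then a plug-in estimator achieves $n^{-(p-r)/(2p+1)}$. If $\Lambda$ is also nondegenerate, then $R_n(\Lambda)\ge c_\Lambda n^{-(p-r)/(2p+1)}$ for some $c_\Lambda>0$.*

*(c) Let $\mathscr W=\mathscr W_p$ and $p<2m-r$. There is a fixed $\lambda$ such that, for every large $n$, some functional of Sobolev type, order $m$ and index $r$ has*

$$R_n(\Lambda)\ge c(\log n/n)^{(p-r)/(2p+1)}.$$

For $\nu$-smooth functionals, define

$$a_k=\max\{p,kq\},\qquad D_k=k(2p+1)-1+\nu(a_k-p),\qquad \gamma_k=\frac{ka_k}{D_k},$$

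$$\gamma=\min\Big\{\gamma_1,\dots,\gamma_{s-1},\ \frac{a_s}{2p+1}\Big\}.$$

Note that $\gamma_1=1/2$, and that

$$\gamma_k-\tfrac12\quad\text{has the sign of}\quad(2k-\nu)(a_k-p)-(k-1).\tag{4.1}$$

**THEOREM 4.2.** *Let $p>m$, $s\ge2$ and $1\le\nu<2$.*

*(a) Let $\Lambda$ be $\nu$-smooth of degree $s$ and order $m$ on $\mathscr W$. A plug-in estimator achieves $n^{-\gamma}$, except possibly when $sq>p$, $\gamma=sq/(2p+1)$ and $\Lambda$ is not of Sobolev type. In that case it achieves $(\log n/n)^\gamma$.*

*(b) Let $\mathscr W=\mathscr W_p$. For every large $n$, some $\nu$-smooth functional of degree $s$ and order $m$ has $R_n(\Lambda)\ge cn^{-\gamma}$. If $s=2$, it can be taken of Sobolev type with each $\lambda_l$ equal to Lebesgue measure.*

The functionals in Theorems 4.1(c) and 4.2(b) depend on $n$, but their constant $L$ does not. The next result concerns fixed functionals.

**COROLLARY 4.3.** *On $\mathscr W=\mathscr W_p$, for functionals of order $m$:*

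1. *Every functional of Sobolev type and index $r$ has $R_n(\Lambda)=O(n^{-(p-r)/(2p+1)})$ if and only if $p\ge2m-r$.*
2. *Every $\nu$-smooth functional of Sobolev type has $R_n(\Lambda)=O(n^{-1/2})$ if and only if $p\ge2m+1/2$.*
3. *For each $s\ge3$, every $\nu$-smooth functional of degree $s$ has $R_n(\Lambda)=O(n^{-1/2})$ if and only if*

$$p\ge2m+\frac1{4-\nu}.$$

**REMARK.** The exponent $\gamma$ describes the hardest member of a class, and individual functionals may be easier. We do not determine whether the logarithm is needed in the exceptional case of Theorem 4.2(a), or in the cases of Theorem 4.1 not settled by (b) and (c). For GM's own classes on the ball, the worst-case rates are determined up to constants for every $p$ under consideration. In particular, their smooth class has rate $n^{-p/(2p+1)}$ whenever $p\le2m$.

## 5. Examples

**EXAMPLE 1** [$\Lambda(f)=\int_0^1|f^{(m)}|^d$, with $d\ge2$ and $m\ge1$]. This functional is of Sobolev type and order $m$ on $\mathscr W_p$. Its derivative is $\int w_fh^{(m)}$, where $w_f=d|f^{(m)}|^{d-1}\operatorname{sgn}f^{(m)}$.

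If $p\ge m+1$, the function $w_f$ is Lipschitz. Integration by parts then gives index $m-1$, with a point mass $w_f(1)$ at the right endpoint, and the functional is nondegenerate. By Theorem 4.1(b), the optimal rate is $n^{-(p-m+1)/(2p+1)}$ for all $p\ge m+1$. GM require $p\ge m+2$.

**EXAMPLE 2** [$m=0$, $\nu=1$, $s\ge3$, density model]. Here $\gamma_k=k^2p/\{k(3p+1)-p-1\}$, which increases for $k\ge2$. Hence

$$\gamma=\min\Big\{\frac12,\ \frac{4p}{5p+1},\ \frac{sp}{2p+1}\Big\}.$$

The quadratic functional of the Introduction realizes the middle term when $p\le1/3$.

**EXAMPLE 3** [Besov norms]. Let $m\ge1$, $k\ge2$, $p=km/(k-1)$ and $s>k$. Then $kq=p$, and substitution gives

$$\gamma=\gamma_k=\frac{p}{2p+1-1/k}.$$

Thus every degree $k$ determines the rate at some smoothness.

Familiar functionals come arbitrarily close to this exponent. For even $k$ and $0<\alpha<m$, consider the $k$th power of the wavelet Besov seminorm,

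$$\Lambda(f)=\sum_{j>J_0}2^{j(k\alpha+k/2-1)}\sum_i\langle f,\psi_{ji}\rangle^k ,$$

with $J_0$ fixed. It is a polynomial, so the remainder in (3.1) vanishes. By (A.2), level $j$ contributes at most $C2^{-jk(m-\alpha)}$ to the constants in (3.2) and (3.3), with $\nu=1$. So $\Lambda$ is 1-smooth of order $m$.

Apply Lemma 6.5 below to $c2^j$ disjointly supported wavelets of one level. This gives

$$R_n(\Lambda)\ge cn^{-k(p-\alpha)/(2p+1-1/k)},$$

and the exponent tends to $\gamma$ as $\alpha\uparrow m$. For $p=4$, $m=3$ and $k=4$, the limit is $16/35$.

## 6. Proofs

### 6.1. A submodel for the lower bounds

Fix $\phi\in C^\infty$ supported in $(0,1)$, with $\int\phi^2=1$, and orthogonal to the polynomials of degree at most $p$. For an integer $N$ and $1\le i\le N$, put

$$\phi_i(x)=N^{1/2}\phi(Nx-i+1),\qquad\tau=\eta N^{-p-1/2},\qquad\theta_i(g)=\tau^{-1}\langle g,\phi_i\rangle,$$

where $\eta$ is a small constant. Taylor's theorem, Hölder's inequality and $m$ integrations by parts give, respectively,

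$$|\theta(g)|_\infty\le CN^{p-t}\|g\|_t\quad(0\le t\le p),\qquad|\theta(g)|_\nu\le CN^{p+1/\nu}\|g\|_{L^\nu},\tag{6.1}$$

$$\sum_{i\le K}\theta_i(g)^2\le CN^{2q+1}\int_0^{K/N}(g^{(m)})^2\qquad(K\le N).\tag{6.2}$$

In particular, $|\theta(f)|_\infty\le C$ on $\mathscr W_p$.

For $y\in[-1,1]^N$, the function $f_y=1+\tau\sum y_i\phi_i$ lies in $\mathscr W_p$, and $\theta(f_y)=y$. In regression, take $X$ uniform and let $Y=1\pm\zeta$ with conditional probabilities $\{1\pm(f_y(X)-1)/\zeta\}/2$.

In both models, one observation has density

$$\pi_y=1+\tau\sum_iy_i\ell_i\ge1/2$$

with respect to its law at $y=0$. Here $\ell_i=\phi_i(X)$ for densities and $\ell_i=\phi_i(X)(Y-1)/\zeta^2$ for regression. We have $E_0\ell_i=0$, $E_0\ell_i^2\le C$, and $\ell_i\ell_{i'}=0$ for $i\ne i'$. The likelihood ratios $Q_y$ of the whole sample therefore satisfy

$$E_0Q_yQ_{y'}=\Big(1+\tau^2\sum_iy_iy_i'E_0\ell_i^2\Big)^n.\tag{6.3}$$

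Our hard functionals are smooth functions of $\theta(f)$, and $T_{f,k}$ are their Taylor coefficients. It suffices to verify (3.1)–(3.3) with some constant independent of $N$, since we can then rescale.

### 6.2. Preliminary estimators

**LEMMA 6.1.** *From $n'$ observations one can form a random linear functional $\xi$ such that*

$$E\{\xi(w)-\langle f,w\rangle\}^2\le C\|w\|_{L^2}^2/n'\qquad(w\in L^2).$$

**PROOF.** For densities, let $\xi(w)$ be the sample mean of $w(X_i)$.

For regression, use the weights of Gasser and Müller (1979). Put $\xi(w)=\sum_iY_i\int_{V_i}w$, where $V_i$ is the set of points of $[0,1]$ whose nearest design point is $X_i$.

Let $d(x)$ be the distance from $x$ to the design. Since $p\ge1/2$, the squared conditional bias is at most $C\|w\|_{L^2}^2\int d(x)\,dx$. Also $P(d(x)>u)\le e^{-\beta n'u}$, so $Ed(x)\le C/n'$.

The conditional variance is at most

$$\zeta^2\iint w(x)^2\,\mathbf 1\{x,x'\text{ lie in one cell}\}\,dx\,dx'.$$

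If $x$ and $x'$ share a cell, at least one half of the interval between them contains no design point. This has probability at most $2e^{-\beta n'|x-x'|/2}$, whose integral over $x'$ is at most $C/n'$. ∎

Split the sample into $s$ parts of nearly equal size, numbered $0,\dots,s-1$. Let $\xi_a$ be the functional of Lemma 6.1 for part $a$. Let $J$ be the least integer with $2^{J(2p+1)}\ge n$.

Fix a countable subset $\mathscr D$ of $\mathscr W$ that is dense in the supremum norm. We use the Landau–Kolmogorov inequality

$$\|h\|_t\le C\|h\|_0^{1-t/p}\|h\|_p^{t/p}\qquad(t<p\text{ an integer}).\tag{6.4}$$

It shows that $\mathscr D$ is dense in these norms too. An *approximate minimizer* means the first element of $\mathscr D$ that is admissible and within $1/n$ of the infimum. This convention makes all our estimators measurable.

**LEMMA 6.2.** *From part 0 one can construct:*

*(i) an estimator $\tilde f\in\mathscr D$ such that $\Omega=\{\|\tilde f-f\|_0\le C_0\delta_n^p\}$ has probability at least $1-C/n$;*

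*(ii) for given $m$ and $\lambda$, an estimator $\bar f\in\mathscr D$ with $E\|\bar f-f\|_{(2,m,\lambda)}^2\le C2^{-2Jq}$.*

**PROOF.** For (i), choose $J'$ with $2^{-J'}\asymp\delta_n$, and divide part 0 into $\lceil16\log n\rceil$ groups. Estimate each scaling coefficient of $f$ at level $J'$ by the median of the group estimates from Lemma 6.1.

By the Chebyshev and Hoeffding inequalities, each median has error at most $C(\log n/n)^{1/2}$ with probability at least $1-n^{-2}$. A union bound, (A.1) and (A.3) show that the resulting function is within $C\delta_n^p$ of $f$ with probability at least $1-C/n$. Let $\tilde f$ approximately minimize the supremum distance to this function.

For (ii), put $\check f=\sum_i\xi_0(\psi_{Ji})\psi_{Ji}$, where $\psi_{Ji}$ are the scaling functions at level $J$. Lemma 6.1 and (A.3) give, uniformly in $x$ and $l\le m$,

$$E\{\check f^{(l)}(x)-f^{(l)}(x)\}^2\le C\big(2^{J(2l+1)}/n+2^{-2J(p-l)}\big)\le C2^{-2Jq}.$$

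Integrate, and let $\bar f$ approximately minimize $\|g-\check f\|_{(2,m,\lambda)}$. ∎

By (6.4), on $\Omega$ we have $\|\tilde f-f\|_t\le C\delta_n^{p-t}$ for integers $t<p$.

**LEMMA 6.3.** *Under (3.4), for every estimator $\hat\Lambda$ there is an estimator $\hat f\in\mathscr W$ with*

$$E|\Lambda(\hat f)-\Lambda(f)|\le2E\big[|\hat\Lambda-\Lambda(f)|\mathbf 1_\Omega\big]+C/n,$$

*and $\|\hat f-f\|_0\le3C_0\delta_n^p$ on $\Omega$.*

**PROOF.** Let $\hat f$ approximately minimize $|\Lambda(g)-\hat\Lambda|$ subject to $\|g-\tilde f\|_0\le2C_0\delta_n^p$. On $\Omega$, the function $f$ is a uniform limit of admissible points. By (3.4) and (6.4), the infimum is then at most $|\Lambda(f)-\hat\Lambda|$. Off $\Omega$, use that $\Lambda$ has bounded oscillation on $\mathscr W$. ∎

**LEMMA 6.4.** *Let $A$ be an $l$-linear form on Euclidean spaces. Let $Z_1,\dots,Z_l$ be independent, with $E(z\cdot Z_a)^2\le\sigma_a^2|z|_2^2$ for all vectors $z$. If $\varepsilon_1,\dots,\varepsilon_l$ are independent vectors of independent uniform signs, then*

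$$EA(Z_1,\dots,Z_l)^2\le\sigma_1^2\cdots\sigma_l^2\,EA(\varepsilon_1,\dots,\varepsilon_l)^2 .$$

**PROOF.** Replace the arguments one at a time, using $E(z\cdot\varepsilon_a)^2=|z|_2^2$. ∎

### 6.3. Proof of Theorem 4.1

*Lower bound in (b).* Let $b=n^{-1/(2p+1)}$ and $g_b=b^p\chi((\cdot-x_0)/b)$. By dominated convergence,

$$b^{r-p}T_{f_0,1}(g_b)\longrightarrow\chi^{(r)}(0)\mu_r(\{x_0\})\ne0.$$

Also $\|g_b\|_m\le Cb^q$ and $sq\ge p-r$. Hence, for $0\le t\le1$,

$$\Lambda(f_0+tg_b)-\Lambda(f_0)=P(t)+O(t^sb^{p-r}),$$

where $P$ is a polynomial of degree less than $s$ with $|P'(0)|\ge c_\Lambda b^{p-r}$.

Equivalence of norms on polynomials gives $\max_{[0,t_0]}|P|\ge c\,t_0|P'(0)|$. For a small fixed $t_0$, some $t\le t_0$ therefore separates the two values of $\Lambda$ by a constant multiple of $b^{p-r}$.

Since $n\|g_b\|_{L^2}^2$ is bounded, the two sample laws have bounded Kullback–Leibler divergence. In regression we use a uniform design and Gaussian errors for this step. The two-point bound [Tsybakov (2009), Theorem 2.2] finishes the proof.

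*Lower bound (c).* Put $\Delta=2m-r-p>0$, so that $p-r=2q+\Delta$. For $N=2^j$, let

$$K=K_j=\lceil N^{\min(\Delta,1)/2}\rceil,\qquad\kappa=2\log K,$$

and define

$$\Lambda(f)=N^{-(p-r)}G(\theta(f)),\qquad G(y)=\frac1\kappa\log\Big(\frac1K\sum_{i\le K}e^{\kappa y_i}\Big).$$

The gradient of $G$ is a probability vector. By (6.1), $\Lambda$ has index $r$.

The Hessian of $G$ satisfies $0\le D^2G[u,u]\le\kappa\sum_{i\le K}u_i^2$. Let $\lambda_m=\sum_{j\ge2}j^{-2}U_j$, where $U_j$ is uniform on $[0,K_j2^{-j}]$, and let the other $\lambda_l$ be zero. By (6.2), the Taylor remainder is at most

$$C\kappa Kj^2N^{-\Delta}\int(h^{(m)})^2d\lambda_m\le C\|h\|^2_{(2,m,\lambda)}.$$

So $\Lambda$ is of Sobolev type.

Let $e_i$ be the coordinate vectors. We have $G(0)=0$ and $G(e_i)\ge1/2$ for $i\le K$. By (6.3),

$$E_0\Big(\frac1K\sum_{i\le K}Q_{e_i}-1\Big)^2\le K^{-1}\exp(Cn\tau^2).$$

Choose $N$ to be the least power of two exceeding $C_1/\delta_n$. For large $C_1$, we have $Cn\tau^2\le\frac12\log K$, so the right side tends to zero. Thus $y=0$ and the uniform mixture of the $e_i$ are asymptotically indistinguishable, and

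$$R_n(\Lambda)\ge cN^{-(p-r)}\ge c\delta_n^{p-r}.$$

Adding $f^{(r)}(1)$, which is constant on the submodel, makes this example atomic in GM's sense.

*Achievability.* For (a), use $\tilde f$ itself. By (3.4) and (6.4), its error is at most $C\delta_n^{p-r}$ on $\Omega$, and it is bounded off $\Omega$.

For (b), let $g=\tilde f$ if $sq>p-r$, and let $g=\bar f$ in the remaining Sobolev case. Write $T_k=T_{g,k}$ and $h=f-g$. Define

$$\check f_a=\sum_i\xi_a(\psi_{Ji})\psi_{Ji},\qquad\hat\Lambda=\Lambda(g)+\sum_{k=1}^{s-1}T_k(\check f_1-g,\dots,\check f_k-g).$$

Condition on part 0. Write $\check f_a-g=h'+Z_a$, where $h'=\Pi_Jf-g$. By (A.3),

$$\|h\|_p+\|h'\|_p\le C,\qquad\|h'-h\|_r\le C2^{-J(p-r)}.$$

Changing one argument at a time and using (3.3), we obtain

$$|T_k(h',\dots,h')-T_k(h,\dots,h)|\le C2^{-J(p-r)}.$$

Every other term in the expansion of $T_k(h'+Z_1,\dots,h'+Z_k)$ contains at least one $Z_a$. By Lemmas 6.1 and 6.4, its second moment is bounded, up to a constant, by the second moment obtained when each $Z_a$ is replaced by

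$$W_a=n^{-1/2}\sum_i\varepsilon_{ai}\psi_{Ji}.$$

For every choice of signs, (A.1) gives $\|W_a\|_p\le C$ and $\|W_a\|_r\le C2^{-J(p-r)}$. By (3.3), each such term has root mean square at most $C2^{-J(p-r)}$.

It remains to bound the remainder in (3.1). For $g=\tilde f$, it is at most $C\delta_n^{sq}=o(2^{-J(p-r)})$ on $\Omega$. For $g=\bar f$, its expectation is at most $C2^{-2Jq}\le C2^{-J(p-r)}$, because $p\ge2m-r$. Lemma 6.3 completes the proof. ∎

### 6.4. Proof of Theorem 4.2

*Lower bound.* We begin with a lemma. Its proof uses only the properties of $\pi_y$ and $\ell_i$ listed in Section 6.1, so it also applies to disjointly supported wavelets.

**LEMMA 6.5.** *Fix $k\ge1$, and restrict the submodel to the first $K$ coordinates. Suppose that*

$$\Lambda(f_y)=SK^{-1}\sum_{i\le K}y_i^k$$

*for some $S>0$. There is $c_0>0$ such that $K(n\tau^2)^k\le c_0$ implies $R_n(\Lambda)\ge cS$.*

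**PROOF.** We may assume $|\hat\Lambda|\le S$. Let $R$ be its maximum risk, and put $F(y)=E_y\hat\Lambda$. Writing $O_1,\dots,O_n$ for the observations, we have

$$\partial_i^kF(y)=k!\,\tau^kE_y[\hat\Lambda U_i],\qquad U_i=\sum_{\substack{B\subset\{1,\dots,n\}\\|B|=k}}\ \prod_{a\in B}\frac{\ell_i}{\pi_y}(O_a).$$

Under the law at $y$, the variables $\ell_i/\pi_y$ have mean zero, bounded variance and disjoint supports. The $U_i$ are therefore orthogonal, with $E_yU_i^2\le Cn^k$. The Bessel and Cauchy–Schwarz inequalities give

$$\sum_{i\le K}|\partial_i^kF(y)|\le CS\{K(n\tau^2)^k\}^{1/2}.\tag{6.5}$$

Fix a nonzero smooth function $\omega\ge0$, supported in $(-1,1)$, with $|\omega^{(k)}|\le1/4$. For $0\le t\le1$, let the $y_i$ be independent with density $\rho_t=\frac12+t\omega^{(k)}$ on $[-1,1]$. Integration by parts shows that, for smooth $G$,

$$\frac d{dt}E_{\rho_t}G=(-1)^k\sum_{i\le K}E_{\rho_t}\Big[\partial_i^kG(y)\,\frac{\omega(y_i)}{\rho_t(y_i)}\Big].$$

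For $G(y)=\Lambda(f_y)$, the right side is $(-1)^kk!\,S\int\omega$. For $G=F$, its absolute value is at most $CS\sqrt{c_0}$, by (6.5).

Since $|F(y)-\Lambda(f_y)|\le R$, integration over $t$ yields

$$k!\,S\int\omega\le2R+CS\sqrt{c_0}.$$

Take $c_0$ small. ∎

We first obtain the exponents $\gamma_k$ for $1\le k<s$. Since $\gamma_1=1/2$, only those with $\gamma_k\le1/2$ matter. For these, (4.1) gives $0\le a_k-p<1/2$. Put

$$S=N^{-a_k},\qquad K=\lceil N^{1-\nu(a_k-p)}\rceil\le N,\qquad\Lambda(f)=\frac SK\sum_{i\le K}\theta_i(f)^k .$$

This is a polynomial of degree less than $s$, so (3.1) holds with zero remainder.

By (6.1), its $l$-linear Taylor coefficient, for $l\le k$, is bounded by

$$CSN^{lq}\prod_a\|h_a\|_m\le C\prod_a\|h_a\|_m.$$

This gives (3.2). Hölder's inequality and (6.1) give (3.3) with constant $CSK^{-1/\nu}N^{p+1/\nu}\le C$.

Finally, $K(n\tau^2)^k\le Cn^kN^{-D_k}$. Take $N=\lceil C_1n^{k/D_k}\rceil$ with $C_1$ large. Lemma 6.5 gives $R_n(\Lambda)\ge cn^{-\gamma_k}$. When $s=2$, only $k=1$ occurs, and the functional is linear and hence of Sobolev type.

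We next obtain the exponent $a_s/(2p+1)$. By the Varshamov–Gilbert bound, there is a set $V\subset\{0,1\}^N$ with $|V|\ge2^{N/8}$ and pairwise Hamming distances at least $N/8$. Let $H$ be smooth, with $H(0)=1$ and $H=0$ on $[1/40,\infty)$. For signs $\epsilon_v$, put

$$\Lambda(f)=SG(\theta(f)),\qquad S=N^{-a_s},\qquad G(y)=\sum_{v\in V}\epsilon_vH\big(|y-v|_2^2/N\big).$$

The summands of $G$ have disjoint supports.

On the support of the summand indexed by $v$, the derivative $D^lG(y)[u_1,\dots,u_l]$ is a sum of a bounded number of terms. Each term is a bounded factor times a product of expressions $(y-v)\cdot u_a/N$ and $u_a\cdot u_{a'}/N$, in which every $u_a$ appears once. Consequently,

$$|D^lG(y)[u_1,\dots,u_l]|\le C\prod_a\big(N^{-1/2}|u_a|_2\big).$$

If $|y|_\infty\le C$, the same derivative is also bounded by $CN^{-1}|u_l|_1\prod_{a<l}|u_a|_\infty$.

The first bound, (6.2) and $SN^{sq}\le1$ give (3.1) and (3.2). For $s=2$, they give Sobolev type with Lebesgue measure. The second bound, (6.1) and $SN^p\le1$ give (3.3) for the $L^1$ norm, and hence for $L^\nu$.

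Choose the signs independently and uniformly at random. By (6.3),

$$E_\epsilon E_0\Big(\frac1{|V|}\sum_v\epsilon_vQ_v\Big)^2\le\frac{\exp(Cn\tau^2N)}{|V|}.$$

Take $N=\lceil C_1n^{1/(2p+1)}\rceil$ with $C_1$ large, so that the right side tends to zero. Fix signs for which $E_0\big||V|^{-1}\sum\epsilon_vQ_v\big|\le1/2$.

We have $\Lambda(f_v)=\epsilon_vS$. For any estimator truncated to $[-S,S]$,

$$\frac1{|V|}\sum_vE_v|\hat\Lambda-\epsilon_vS|=S-E_0\Big[\hat\Lambda\,\frac1{|V|}\sum_v\epsilon_vQ_v\Big]\ge S/2.$$

This proves (b).

*Achievability.* Suppose first that $sq\le p$. Then all the relevant $a_k$ equal $p$, and $\gamma=p/(2p+1)$. Apply Lemma 6.2(ii) with order zero and Lebesgue measure. By (3.4), $\Lambda(\bar f)$ achieves $n^{-\gamma}$.

Now let $sq>p$. We expand at $g=\tilde f$, or at $g=\bar f$ if $\Lambda$ is of Sobolev type. Write $h=f-g$ and $T_k=T_{g,k}$, and condition on part 0.

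By (3.3), $T_1(v)=\langle w,v\rangle$ for some $w$ with $\|w\|_{L^2}\le L$. Hence $\xi_1(w)-\langle w,g\rangle$ estimates $T_1(h)$ with root mean square error at most $Cn^{-1/2}$. In the Sobolev case the remainder has expectation at most $Cn^{-2q/(2p+1)}$, and Lemma 6.3 finishes the proof.

For $g=\tilde f$, the remainder is at most $C\delta_n^{sq}$ on $\Omega$. By Lemma 6.3, it suffices to prove the following claim:

> For $2\le k<s$, on $\Omega$, the term $T_k(h,\dots,h)$ can be estimated with conditional mean absolute error at most $Cn^{-\min(\gamma_k,1/2)}$.

**Decomposition into blocks.** Use the basis $\{\psi_{ji}:j\ge J\}$ of the Appendix. Put $\tau_j=2^{-j(p+1/2)}$, and let $y_j$ be the vector with entries $\tau_j^{-1}\langle h,\psi_{ji}\rangle$. By (A.2) and the definition of $\Omega$,

$$|y_j|_\infty\le C\quad(j>J),\qquad|y_J|_\infty\le C(2^J\delta_n)^p\le C\log n.\tag{6.6}$$

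For $\mathbf j=(j_1,\dots,j_k)$, define

$$A_{\mathbf j}(u_1,\dots,u_k)=T_k\Big(\tau_{j_1}\sum_iu_{1i}\psi_{j_1i},\ \dots,\ \tau_{j_k}\sum_iu_{ki}\psi_{j_ki}\Big).$$

The expansion of $h$ converges in $\mathscr C^m$. By (3.2),

$$T_k(h,\dots,h)=\sum_{\mathbf j}A_{\mathbf j}(y_{j_1},\dots,y_{j_k}).$$

Write $N_a=2^{j_a}$. Let $\bar N=2^{\bar j}$ be the geometric mean of the $N_a$, and let $N_*=2^{j_*}$ be their maximum.

Conditions (3.2), (3.3) and (A.1) give

$$|A_{\mathbf j}(u_1,\dots,u_k)|\le C\bar N^{-kq}\prod_a|u_a|_\infty,$$

$$|A_{\mathbf j}(u_1,\dots,u_k)|\le CN_b^{-p-1/\nu}|u_b|_\nu\prod_{a\ne b}|u_a|_\infty\qquad(1\le b\le k).\tag{6.7}$$

Apply (6.7) at an argument of the highest level, and combine it with the first bound. This yields

$$|A_{\mathbf j}(u_1,\dots,u_k)|\le C\bar N^{-a_k}\prod_a|u_a|_\infty.\tag{6.8}$$

For the moment we omit the factor $(\log n)^k$ allowed by (6.6). It occurs only when some $j_a$ equals $J$. Estimating a block by zero then has error at most $C\bar N^{-a_k}$.

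**Estimating one block.** Let $\hat y_{a,j}$ have entries $\tau_j^{-1}\{\xi_a(\psi_{ji})-\langle g,\psi_{ji}\rangle\}$. Consider the estimate

$$A_{\mathbf j}(\hat y_{1,j_1},\dots,\hat y_{k,j_k}).$$

The errors $\hat y_{a,j_a}-y_{j_a}$ are independent across $a$. They satisfy the hypothesis of Lemma 6.4 with variance bounds $C\sigma_a^2$, where

$$\sigma_a^2=N_a^{2p+1}/n\ge1.$$

The error of the block estimate is a sum over the nonempty sets $I\subset\{1,\dots,k\}$ of arguments that contain an error vector. Fix $I$, and let $b\in I$ have the highest level within $I$.

Put sign vectors in the arguments of $I\setminus\{b\}$, and put $y_{j_a}$ in the arguments outside $I$. The form is then a linear function of argument $b$. Let $z$ be its coefficient vector. By (6.8) and (6.7),

$$|z|_1\le C\bar N^{-a_k},\qquad|z|_{\nu/(\nu-1)}\le CN_b^{-p-1/\nu}.$$

Interpolation between these norms gives

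$$|z|_2^2\le|z|_1^{2-\nu}\,|z|_{\nu/(\nu-1)}^{\nu}\le C\bar N^{-(2-\nu)a_k}N_b^{-\nu p-1}.$$

This is the step in which the two norms of Section 3 combine. The use of random signs to bound the coefficients of a form goes back to Littlewood (1930).

By Lemma 6.4, the term indexed by $I$ has second moment at most

$$C\bar N^{-(2-\nu)a_k}N_b^{-\nu p-1}\prod_{a\in I}\sigma_a^2.$$

The quantity $\sigma_b^2N_b^{-\nu p-1}=N_b^{(2-\nu)p}/n$ increases with $N_b$, and every $\sigma_a$ is at least one. The last display is therefore at most

$$C\bar N^{-(2-\nu)a_k}N_*^{-\nu p-1}\prod_{a=1}^k\sigma_a^2=C\bar N^{-2a_k}v_{\mathbf j},$$

where

$$v_{\mathbf j}=n^{-k}\bar N^{D_k}(\bar N/N_*)^{\nu p+1}.$$

Use the block estimate if $v_{\mathbf j}\le1$, and use zero otherwise. Since $\bar N^k\ge N_*$, the condition $v_{\mathbf j}\le1$ forces $N_*^{(2-\nu)p}\le n^k$. Thus only finitely many blocks are estimated. Every block has root mean square error at most $Ce_{\mathbf j}$, where

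$$e_{\mathbf j}=\bar N^{-a_k}\min\{1,v_{\mathbf j}^{1/2}\}.$$

**Summing the errors.** Put $j^\dagger=(k/D_k)\log_2n$. For $0\le\vartheta\le1/2$, the inequality $\min\{1,v^{1/2}\}\le v^\vartheta$ gives

$$e_{\mathbf j}\le n^{-\gamma_k}\,2^{(\vartheta D_k-a_k)(\bar j-j^\dagger)-\vartheta(\nu p+1)(j_*-\bar j)}.$$

Since $a_k\le kp$,

$$D_k-2a_k\ge(k-1)(1+\nu p)>0.$$

Thus $a_k/D_k$ lies in $(0,1/2)$. Choose $\vartheta$ slightly below this number if $\bar j\ge j^\dagger$, and slightly above it otherwise.

We also have $j_*-j_a\le k(j_*-\bar j)$ for every $a$. It follows that

$$e_{\mathbf j}\le n^{-\gamma_k}2^{-c\max_a|j_a-j^\dagger|}.\tag{6.9}$$

The sum over $\mathbf j$ is at most $Cn^{-\gamma_k}$.

Finally, restore the logarithmic factors. If $\gamma_k>1/2$, then $n^{-\gamma_k}(\log n)^k=O(n^{-1/2})$.

If $\gamma_k\le1/2$, then (4.1) gives $\nu(a_k-p)<1$, and so $D_k<k(2p+1)$. Hence $j^\dagger-J\ge c\log n$. By (6.9), the blocks with some $j_a=J$ contribute at most $Cn^{-\gamma_k-c}(\log n)^k$ in total. This proves the claim, and with it part (a). ∎

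### 6.5. Proof of Corollary 4.3

For $s=2$, we have $\gamma=1/2$ exactly when $2q\ge p+1/2$, that is, when $p\ge2m+1/2$.

For $s\ge3$, (4.1) shows that $\gamma_2\ge1/2$ exactly when $2q-p\ge1/(4-\nu)$. If this holds, then $2q-p\ge1/3$ and $q>1/6$. Hence $kq-p>1/2$ for every $k\ge3$. All later $\gamma_k$, and also $a_s/(2p+1)$, then exceed $1/2$, so the exceptional case of Theorem 4.2(a) does not occur. Sufficiency in all three statements now follows from Theorems 4.1(b) and 4.2(a).

For necessity, fix one of the classes. In the Sobolev cases, fix $\lambda$ as in the corresponding lower bound. The functionals modulo constants, together with their forms $T_{f,k}$, constitute a Banach space whose norm is the least admissible $L$.

On this space $R_n$ is a seminorm, because estimators can be added and rescaled. It is continuous by (3.4). If $R_n(\Lambda)=O(\epsilon_n)$ for every $\Lambda$, the uniform boundedness principle gives the same bound uniformly on the unit ball. Below the stated thresholds, this contradicts Theorem 4.1(c) or Theorem 4.2(b). ∎

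## APPENDIX

We use the boundary-corrected wavelets of Cohen, Daubechies and Vial (1993), with regularity and number of vanishing moments greater than $\lceil p\rceil$. See also Giné and Nickl (2016), Section 4.3.

For any sufficiently large starting level $J$, they give an orthonormal basis $\{\psi_{ji}:j\ge J\}$ of $L^2[0,1]$. Block $J$ consists of the scaling functions at level $J$, and block $j>J$ consists of the wavelets at level $j-1$.

Block $j$ has at most $2^j$ members. Their supports have length at most $C2^{-j}$ and bounded overlap, and $|\psi_{ji}^{(l)}|\le C2^{j(l+1/2)}$ for $l\le\lceil p\rceil$. The projection $\Pi_J$ onto the first block reproduces polynomials of degree at most $p$.

The following standard consequences hold for $0\le t\le p$ and $1\le\nu\le2$, with constants independent of $J$:

$$\Big\|\sum_iu_i\psi_{ji}\Big\|_t\le C2^{j(t+1/2)}|u|_\infty,\qquad\Big\|\sum_iu_i\psi_{ji}\Big\|_{L^\nu}\le C2^{j(1/2-1/\nu)}|u|_\nu;\tag{A.1}$$

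$$|\langle g,\psi_{ji}\rangle|\le C2^{-j(t+1/2)}\|g\|_t\quad(j>J\text{ or }t=0),\qquad\sum_i|\langle g,\psi_{ji}\rangle|\le C2^{j/2}\|g\|_{L^1};\tag{A.2}$$

$$\|g-\Pi_Jg\|_t\le C2^{-J(p-t)}\|g\|_p.\tag{A.3}$$
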